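# Enclosing properly Pareto optimal solutions of many-objective Lipschitz problems: lower bounds and a sampling method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch and bound algorithm of Wu and Yang encloses the $\epsilon$-properly Pareto optimal solutions of a Lipschitz problem in a union of boxes, and it evaluates every objective on every box. We determine how far the worst-case number of evaluations can be reduced when objectives can be evaluated one at a time. Consider $m$ objectives with Lipschitz constant 1 on $[0,1]^n$ and a small accuracy $\delta$. For every $\epsilon\in[0,1)$, an algorithm that never loses a solution needs order $m\delta^{-n}$ evaluations, so their algorithm has optimal order in this class. If success with probability $2/3$ suffices, then for $n\ge3$ and $\delta^2\le\epsilon<1$ the optimal order is
$$\Big(m\Big(\frac{1-\epsilon}{1+(m-1)\epsilon}\Big)^{n}+\min\{m,\ln(1/\delta)\}\Big)\,\delta^{-n},$$
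which is bounded in $m$. For Pareto dominance, randomization does not change the order. For $n\ge3$ we also find the exact order for the cone of pairwise bounded trade-offs. If moreover $m\le(24\delta)^{-n}$, we find the order up to logarithmic factors for every ordering cone that treats the objectives symmetrically.

**Keywords:** Multiobjective optimization · Properly Pareto optimal solution · Branch and bound · Lower bound · Randomized algorithm

## 1 Introduction

A multiobjective optimization problem with many objectives is expensive in two ways. Its Pareto optimal set tends to be large, and every trial point requires many function values. The first difficulty is often met by keeping only solutions with bounded trade-offs. This paper asks whether bounded trade-offs also relieve the second.

Wu and Yang [1] compute the $\epsilon$-properly Pareto optimal solutions of Wierzbicki [2] by branch and bound, using a cone $\mathcal C_\epsilon$ larger than the nonnegative orthant in the discarding test. They show that no such solution is discarded and that the returned points are approximately efficient [1, Theorems 4 and 5]. In [3] they extend the method to other cones. A main motivation is the case of many objectives, yet all $m$ objectives are evaluated on every box.

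The worst-case theory known to us treats the objective vector as a single evaluation. In that model, Žilinskas [4] showed that a passive covering is optimal for Lipschitz problems. For one objective, randomization does not improve the order $\delta^{-n}$ [5]. Ararat and Tekin [6] give cone-dependent sample bounds for finitely many designs with noisy vector observations. Separate evaluation of objectives is used in Bayesian optimization, for example by Buckingham, Rojas Gonzalez and Branke [7]. We know of no worst-case bounds that relate separate evaluations to the ordering cone.

In this paper we count evaluations of single objectives. The task combines the two guarantees of [1]: return a set that contains every efficient solution and only $\delta$-efficient solutions. For objectives with Lipschitz constant 1 on $[0,1]^n$ and small $\delta$, we prove the following.

- Algorithms that never lose a solution need order $m\delta^{-n}$ evaluations, for every ordering cone that is invariant under permutations of the objectives (Theorem 3).
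- For $n\ge3$, we find the optimal order of randomized algorithms for $\mathcal C_\epsilon$, when $\epsilon=0$ or $\delta^2\le\epsilon<1$. For the value $\epsilon=0.75$ used in [1], the factor $m$ becomes $\min\{m,\ln(1/\delta)\}$. For $\epsilon=0$ it remains $m$ (Theorem 5(a)).
- For $n\ge3$ and the smallest cone that bounds pairwise trade-offs by $\epsilon$ and $1/\epsilon$, the optimal factor is $\min\{m,\epsilon^{-1}\ln(1/\delta)\}$. The upper bound holds for all larger permutation-invariant ordering cones (Theorem 5(b)), and it fails without invariance (Example 2).

The upper bounds use the multilevel Monte Carlo idea of Heinrich and Sindambiwe [8], in whose work a dimension threshold and a logarithmic factor already appear. For $\mathcal C_\epsilon$ it would suffice to apply that idea to the mean of the objectives. Other cones require sums of largest entries. We handle these by the formula of Rockafellar and Uryasev [9], which Krumscheid and Nobile [10] have combined with multilevel sampling. Our addition is to telescope *monotone Lipschitz lower bounds*. The sampling error for the $r$ largest entries then scales with $r$ instead of $m$, which is what makes the bounds tight.

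Section 2 fixes the model. Section 3 contains the algorithm and the lower bounds. Section 4 gives examples, two of which show the role of the assumptions, and Section 5 concludes.

## 2 Basics of cone dominance and evaluation cost

We consider the problem
$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \Omega=[0,1]^n, \tag{2.1}$$
where $m\ge2$ and $|f_i(x)-f_i(y)|\le\|x-y\|_\infty$ for all $i$. The accuracy is $\delta\in(0,1/120]$, and $\Lambda=\ln(1/\delta)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$.

We write $e_i$ for the unit vectors of $\mathbb R^m$, $e_S=\sum_{i\in S}e_i$, $e$ for the all-ones vector, $\Delta$ for the unit simplex, and $t_+=\max\{t,0\}$.

An *ordering cone* is a pointed closed convex cone $\mathcal C\supseteq\mathbb R^m_+$. By duality,
$$\mathcal C=\{v:\langle w,v\rangle\ge0\text{ for all }w\in W\}$$
for a unique closed convex *weight set* $W\subseteq\Delta$. Pointedness means that $W$ spans $\mathbb R^m$. The cone is *symmetric* if it is invariant under permutations of the coordinates, as is natural when the decision maker has no informed preferences. We write $u\le_{\mathcal C}v$ if $v-u\in\mathcal C\setminus\{0\}$.

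**Definition 1.** The set $X^*$ of *efficient solutions* consists of the $x\in\Omega$ for which no $y\in\Omega$ satisfies $F(y)\le_{\mathcal C}F(x)$. The set $X^\delta$ of *$\delta$-efficient solutions* is defined in the same way, with $F(x)-\delta e$ in place of $F(x)$. A set $E$ is a *$\delta$-enclosure* if $X^*\subseteq E\subseteq X^\delta$.

An algorithm knows $n,m,\mathcal C$ and $\delta$. In one *evaluation* it chooses a pair $(i,x)$ and receives $f_i(x)$. Its choices may be adaptive and random. Arithmetic is not counted.

**Definition 2.** $N^{\rm ran}$ is the least $N$ such that some algorithm makes at most $N$ evaluations in every run and, for every $F$, returns a $\delta$-enclosure $E$ with probability at least $2/3$. The number $N^{\rm safe}$ is defined with the further requirement that $X^*\subseteq E$ with probability one.

In particular, every correct deterministic algorithm needs at least $N^{\rm safe}$ evaluations in the worst case.

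For $v\in\mathbb R^m$ and real $\kappa\ge0$, put
$$\rho(v)=\max_{w\in W}\langle w,v\rangle,\qquad \varphi(\kappa)=\max\{\rho(e_S):|S|\le\kappa\}.$$
Thus $\varphi(\kappa)$ is the largest weight that $\kappa$ objectives can carry. We have $-v\in\mathcal C$ exactly when $\rho(v)\le0$, and $\rho(v+te)=\rho(v)+t$. Therefore
$$\begin{aligned}
x\in X^*&\ \Longrightarrow\ \rho(F(y)-F(x))\ge0\text{ for all }y,\\
\rho(F(y)-F(x))>-\delta\text{ for all }y&\ \Longrightarrow\ x\in X^\delta,\\
\rho(F(y)-F(x))<-\delta\text{ for some }y&\ \Longrightarrow\ x\notin X^\delta .
\end{aligned}\tag{2.2}$$

Two symmetric cones are of particular interest. The cone of [1] is
$$\mathcal C_\epsilon=\{v:(1-\epsilon)v_i+\epsilon\langle e,v\rangle\ge0\text{ for all }i\},\qquad 0\le\epsilon<1.$$
Its efficient solutions are the $\epsilon$-properly Pareto optimal ones. Its weight set is the convex hull of the vectors $\alpha e_i+(1-\alpha)e/m$, where $\alpha=(1-\epsilon)/(1+(m-1)\epsilon)$. Hence
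$$\varphi(k)=\alpha+(1-\alpha)k/m,\qquad k=1,\dots,m. \tag{2.3}$$

For $0<\epsilon<1$, the *pairwise cone* $\mathcal P_\epsilon$ is generated by the vectors $e_i-\epsilon e_j$, $i\ne j$. It is the smallest convex cone under which gaining one unit in any objective is worth losing $\epsilon$ units in any other. We have $\mathcal P_\epsilon\subseteq\mathcal C_\epsilon$, with equality for $m=2$. Its weight set is $\{w\in\Delta:w_i\ge\epsilon w_j\text{ for all }i,j\}$, so
$$\varphi(k)=\frac{k}{k+\epsilon(m-k)},\qquad k=1,\dots,m. \tag{2.4}$$

Let $\sigma_r(v)$ be the sum of the $r$ largest entries of $v$. Let $W^\downarrow$ be the set of $w\in W$ with $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. The formula below is a finite form of Kusuoka's representation [11].

**Lemma 1.** *Let $\mathcal C$ be symmetric. Then $e/m\in W$, and $\rho(e_S)=\varphi(|S|)\ge|S|/m$ for every $S$. Moreover,*
$$\rho(v)=\max_{w\in W^\downarrow}\sum_{r=1}^m(w_r-w_{r+1})\,\sigma_r(v). \tag{2.5}$$

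*Proof.* Averaging any weight over all permutations gives $e/m\in W$. The second claim follows from this and symmetry. By the rearrangement inequality, $\rho(v)$ is the maximum over $W^\downarrow$ of the inner product with the decreasing rearrangement of $v$. Summation by parts gives (2.5). ∎

## 3 The sampling algorithm and its optimality

### 3.1 The sampled discarding test

Suppose that $\Omega$ is partitioned into boxes, and that $\hat\rho(x,y)$ depends only on the boxes containing $x$ and $y$.

**Sampled discarding test.** *The box containing $x$ is discarded if $\hat\rho(x,y)<-\delta/3$ for some $y$.*

By (2.2), the remaining boxes form a $\delta$-enclosure whenever
$$|\hat\rho(x,y)-\rho(F(y)-F(x))|\le\delta/3\quad\text{for all }x,y\in\Omega. \tag{3.1}$$
In view of (2.5), we need estimates of $\sigma_r(F(y)-F(x))$.

Partition $\Omega$ into nested dyadic cubes, where the cubes of level $l$ have side $2^{-l}$. Let $x^l$ be the midpoint of the cube of level $l$ that contains $x$. For a pair $(x,y)$, put
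$$D=F(y)-F(x),\qquad D^l=F(y^l)-F(x^l)-2^{-l}e .$$

**Lemma 2.** *We have $D^0=-e$. For all $i$ and all $l\ge1$,*
$$0\le D_i^l-D_i^{l-1}\le2^{1-l},\qquad 0\le D_i-D_i^l\le2^{1-l}.$$
*In particular, $D^l\in[-1,1]^m$.*

*Proof.* We have $x^0=y^0$. Both $\|x^l-x^{l-1}\|_\infty$ and $\|x-x^l\|_\infty$ are at most $2^{-l-1}$, and likewise for $y$. So each of the two differences lies within $2^{-l}$ of $2^{-l}$. Finally, $D_i\le1$. ∎

**Algorithm 1: Estimate$(j,\kappa)$**, for an integer $j\ge1$ and a real $\kappa>0$.

1. Put $\lambda=(2n+8)j$ and $G=2^{-j}\mathbb Z\cap[-1,1]$. For $l=1,\dots,j$, put
$$\eta_l=\tfrac1{28}\,2^{-5(j-l)/4},\qquad p_l=\min\{1,\ 2\lambda/(\kappa\eta_l^2)\}.$$
2. For each $l$, form a set $I_l$ by including each index $i$ independently with probability $p_l$. Evaluate the objectives in $I_l$ at all midpoints of levels $l-1$ and $l$.
3. For each pair $(x,y)$ and each $t\in G$, write $Z_{l,i}(t)=(D_i^l-t)_+-(D_i^{l-1}-t)_+$ and compute
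$$\hat H_l(t)=p_l^{-1}\sum_{i\in I_l}Z_{l,i}(t).$$
4. For $r=1,\dots,m$, return
$$\hat\sigma_r(x,y)=\min_{t\in G}\Big\{rt+\sum_{l=1}^j\hat H_l(t)\Big\}.$$

All these quantities depend only on the cubes of level $j$ that contain $x$ and $y$.

**Lemma 3.** *Let $n\ge3$. The expected number of evaluations of Algorithm 1 is $\lesssim m2^{nj}\min\{1,j/\kappa\}$. With probability at least $1-2^{-j-3}$,*
$$|\hat\sigma_r(x,y)-\sigma_r(F(y)-F(x))|\le3r2^{-j}$$
*for all $x,y\in\Omega$ and all integers $r$ with $\kappa\le r\le m$.*

*Proof.* The expected number of evaluations is at most $2m\sum_lp_l2^{nl}$, and $p_l\lesssim\min\{1,2^{5(j-l)/2}j/\kappa\}$. Since $n>5/2$, summing the geometric series gives the first claim.

Put $b_l=2^{1-l}$ and $H_l(t)=\sum_{i=1}^mZ_{l,i}(t)$. By Lemma 2, $0\le Z_{l,i}(t)\le b_l$. Hence $\hat H_l(t)-H_l(t)$ is a sum of independent centered variables bounded by $b_l/p_l$, with total variance at most $b_lH_l(t)/p_l$.

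By Bernstein's inequality [12], such a sum with bound $b$ and total variance at most $v$ exceeds $\sqrt{2v\lambda}+\frac23b\lambda$ in absolute value with probability at most $2\exp(-\lambda)$. If $p_l<1$, this threshold equals
$$\eta_l\sqrt{\kappa b_lH_l(t)}+\tfrac13\kappa\eta_l^2b_l .$$
If $p_l=1$, there is no error. In both cases, with probability at least $1-2\exp(-\lambda)$,
$$|\hat H_l(t)-H_l(t)|\le\eta_l\,(H_l(t)+\kappa b_l). \tag{3.2}$$
There are $2^{2nj}$ pairs of cubes, at most $2^{j+2}$ values of $t$, and $j\le2^{j-1}$ levels. So (3.2) holds for all of them except with probability at most $2^{(2n+2)j+2}\exp(-\lambda)\le2^{-j-3}$. Assume that it does.

Fix $x,y$ and $r\ge\kappa$. Since $D^0=-e$ and $t\ge-1$, we have $\sum_lZ_{l,i}(t)=(D^j_i-t)_+$. Define
$$\xi(t)=rt+\sum_{i=1}^m(D_i^j-t)_+-\sigma_r(D^j).$$
Let $R$ index the $r$ largest entries of $D^j$. Then $rt+\sum_{i\in R}(D_i^j-t)_+\ge\sigma_r(D^j)$, and therefore
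$$\sum_l\sum_{i\notin R}Z_{l,i}(t)\le\xi(t).$$
The indices in $R$ contribute at most $rb_l$ to $H_l(t)$. Also $\eta_l\le1$, and $\sum_l\eta_lb_l\le2^{-j-1}$ because $\sum_{s\ge0}2^{-s/4}<7$. Summing (3.2) over $l$ gives
$$\Big|rt+\sum_l\hat H_l(t)-\sigma_r(D^j)-\xi(t)\Big|\le\xi(t)+2r\sum_l\eta_lb_l\le\xi(t)+r2^{-j}. \tag{3.3}$$

On the one hand, (3.3) holds for every $t\in G$, so $\hat\sigma_r\ge\sigma_r(D^j)-r2^{-j}$.

On the other hand, $\xi$ vanishes at the $r$-th largest entry of $D^j$ and has slope at most $r$. Rounding that entry up to $G$ gives a $t$ with $\xi(t)\le r2^{-j}$. So (3.3) yields $\hat\sigma_r\le\sigma_r(D^j)+3r2^{-j}$.

By Lemma 2, $0\le\sigma_r(D)-\sigma_r(D^j)\le2r2^{-j}$, and the second claim follows. ∎

### 3.2 The complete algorithm

Sums of few entries may carry little weight in (2.5), and then a coarse level suffices for them. The algorithm chooses a level for each $r$.

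**Algorithm 2**, with parameters $J\ge1$ and $\kappa_1,\dots,\kappa_J>0$.

1. Run Estimate$(j,\kappa_j)$ for $j=1,\dots,J$. If the total number of evaluations would exceed eight times its expectation, stop and return $\Omega$.
2. For each $r$, let $j(r)$ be the largest $j$ with $\kappa_j\le r$, and take $\hat\sigma_r$ from run $j(r)$. If there is no such $j$, put $j(r)=0$ and $\hat\sigma_r=0$.
3. Put $\hat\rho(x,y)=\max_{w\in W^\downarrow}\sum_r(w_r-w_{r+1})\hat\sigma_r(x,y)$.
4. Apply the sampled discarding test to the cubes of level $J$, and return the union of those that remain.

**Theorem 1.** *Let $n\ge3$ and let $\mathcal C$ be a symmetric ordering cone. If*
$$2^{-J}+\sum_{j=1}^J2^{-j}\varphi(\kappa_j)\le\frac{\delta}{18}, \tag{3.4}$$
*then Algorithm 2 returns a $\delta$-enclosure with probability at least $3/4$, and*
$$N^{\rm ran}\lesssim m\sum_{j=1}^J2^{nj}\min\{1,j/\kappa_j\}. \tag{3.5}$$

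*Proof.* By Markov's inequality, the algorithm stops in step 1 with probability at most $1/8$. The failure probabilities in Lemma 3 sum to less than $1/8$. Assume that none of these events occurs.

Put $k_j=\min\{m,\lfloor\kappa_j\rfloor\}$ for $j\le J$, and $k_{J+1}=m$. The definition of $j(r)$ gives $r\le k_{j(r)+1}$. By Lemma 3, or by $|\sigma_r(D)|\le r$ when $j(r)=0$,
$$|\hat\sigma_r-\sigma_r(D)|\le3r2^{-j(r)}\le6\sum_{j=1}^{J+1}2^{-j}\min\{r,k_j\}.$$
For $w\in W^\downarrow$, the coefficients $w_r-w_{r+1}$ are nonnegative, and
$$\sum_r(w_r-w_{r+1})\min\{r,k\}=w_1+\dots+w_k\le\varphi(k).$$
Hence (2.5) and (3.4) give
$$|\hat\rho(x,y)-\rho(D)|\le6\sum_{j=1}^J2^{-j}\varphi(\kappa_j)+3\cdot2^{-J}\le\delta/3 .$$
This is (3.1). The bound (3.5) follows from Lemma 3 and step 1. ∎

From now on, $J$ is the least integer with $2^{-J}\le\delta/90$. Thus $2^J\asymp1/\delta$ and $J\asymp\Lambda$.

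If only one solution is wanted, neither the cone nor a logarithm enters the cost. The proof uses a knockout tournament, as in maximum finding with noisy comparisons [13].

**Theorem 2.** *Let $n\ge3$ and let $\mathcal C$ be a symmetric ordering cone. One point of $X^\delta$ can be found with probability at least $3/4$ using $\lesssim\delta^{-n}$ evaluations.*

*Proof.* Let $\bar f=\frac1m\sum_if_i$. Since $e/m\in W$, it suffices by (2.2) to find $x$ with $\bar f(x)<\min\bar f+\delta$.

The winner of a cube of level $J$ is its midpoint. For $s=1,\dots,J$ and each cube of level $J-s$, draw $N_s=\lceil2(n+s+2)2^{5s/2}\rceil$ fresh independent uniform indices. Evaluate these objectives at the winners of the $2^n$ children. The one with the least sample mean becomes the winner of the cube. The total cost is $\sum_s2^{n(J-s)}2^nN_s\lesssim2^{nJ}$.

Within a cube of level $J-s$, each objective varies by at most $2^{s-J}$. Consider a competitor whose value of $\bar f$ exceeds that of the best competitor by more than $2^{-J-s/4}$. By Hoeffding's inequality, it wins with probability at most $\exp(-N_s2^{-5s/2}/2)$. So some such competitor wins with probability at most $2^{-s-2}$.

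Apply this only to the $J$ cubes that contain a fixed minimizer of $\bar f$. With probability at least $3/4$, the value of the final winner exceeds the minimum by at most $2^{-J}\sum_{s\ge0}2^{-s/4}<\delta$. ∎

This order cannot be improved, because equal objectives give the scalar problem [5].

### 3.3 Lower bounds

In this subsection $n\ge1$ is arbitrary and $\mathcal C$ is a symmetric ordering cone. Fix $k\in\{1,\dots,m\}$ and $h\le1/2$ with $h\varphi(k)\ge3\delta$, and put $K=\lfloor1/(2h)\rfloor^n-1$. Choose $K+1$ disjoint open cubes of side $2h$ in $\Omega$, called *cells*, with midpoints $z_0,\dots,z_K$.

To each cell $c=1,\dots,K$ assign a set $S_c\subseteq\{1,\dots,m\}$ that is either empty or of size $k$. The cell is *active* if $S_c\ne\emptyset$. Define
$$F(x)=-(2\delta-\|x-z_0\|_\infty)_+\,e-\sum_{c=1}^K(h-\|x-z_c\|_\infty)_+\,e_{S_c}. \tag{3.6}$$
Each term vanishes outside its own cell, so the objectives have Lipschitz constant 1. An evaluation of $f_i$ in cell $c$ reveals only whether $i\in S_c$. An evaluation outside the cells $1,\dots,K$ reveals nothing.

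**Lemma 4.** *For $c\ge1$, a $\delta$-enclosure of (3.6) contains $z_c$ if and only if cell $c$ is active.*

*Proof.* If $c$ is inactive, then $F(z_0)-F(z_c)=-2\delta e$, so $z_c\notin X^\delta$.

Let $c$ be active, and suppose that $F(y)\le_{\mathcal C}F(z_c)$. Then $v=F(y)+he_{S_c}$ is nonzero and $\rho(v)\le0$. There are three cases.

- If $F(y)=-te$ with $0\le t\le2\delta$, then $\rho(v)=h\varphi(k)-t>0$.
- If $F(y)=-te_S$ with $|S|=k$ and $0\le t<h$, subadditivity gives $\rho(v)\ge(h-t)\varphi(k)>0$.
- If $F(y)=-he_S$ with $|S|=k$, then $v$ is a permutation of $-v\in\mathcal C$. Symmetry and pointedness give $v=0$.

Each case is a contradiction, so $z_c\in X^*$. ∎

**Theorem 3.** *For every $n\ge1$ and every symmetric ordering cone,*
$$\frac m2\big(\lfloor1/(12\delta)\rfloor^n-1\big)\le N^{\rm safe}\le m\lceil3/\delta\rceil^n .$$

*Proof.* For the upper bound, split $\Omega$ into $\lceil3/\delta\rceil^n$ equal cubes and evaluate all objectives at their midpoints. Since $\rho$ is 1-Lipschitz in the maximum norm, these values give (3.1).

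For the lower bound, take $k=\lceil m/2\rceil$ and $h=6\delta$. This is admissible because $\varphi(k)\ge1/2$. Run an algorithm with fewer than $Km/2$ evaluations on the instance with no active cell. With probability at least $2/3$, its output contains none of $z_1,\dots,z_K$.

In every run, some cell $c\ge1$ receives fewer than $m/2$ evaluations. So some set $S$ of $k$ objectives is never evaluated there. There are finitely many pairs $(c,S)$. For one of them, with positive probability, the algorithm omits $z_c$ and evaluates no objective of $S$ in cell $c$.

These runs are unchanged if we set $S_c=S$. Then $z_c\in X^*$ by the proof of Lemma 4, so an efficient solution is lost with positive probability. ∎

**Remark 1.** Algorithm 3 of [1], with midpoint upper bounds and without rescaling, attains this order. Let its current boxes have diameter $\omega<2\delta/3$, and let a box $B$ with lower bound $l(B)$ contain a point $x\notin X^\delta$. By compactness, some efficient $y$ satisfies $F(y)\le_{\mathcal C}F(x)-\delta e$. By [1, Theorem 4], $y$ lies in a current box. The midpoint value of that box is componentwise at most $F(y)+\frac\omega2e$, while $F(x)$ is componentwise at most $l(B)+\omega e$. So this midpoint value dominates $l(B)$, and hence so does a nondominated midpoint value. Thus $B$ is discarded, and the algorithm has a $\delta$-enclosure after $\lesssim m\delta^{-n}$ evaluations.

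**Theorem 4.** *Let $\mathcal C$ be a symmetric ordering cone and let $1\le k\le m/2$ be an integer. If $K=\lfloor\varphi(k)/(6\delta)\rfloor^n-1$ is at least 63, then*
$$N^{\rm ran}\ge\frac K{48}\min\Big\{m,\ \frac mk\ln K\Big\}.$$

*Proof.* Use (3.6) with $h=3\delta/\varphi(k)$. Independently for each cell, let $S_c$ be empty with probability $1/2$, and a uniform set of size $k$ otherwise. Put
$$t_0=\min\Big\{\frac m4,\ \frac{m\ln K}{6k}\Big\}.$$
Consider a deterministic algorithm that asks at most $Kt_0/8$ questions of the form "is $i\in S_c$?". We show that it identifies the set of active cells with probability less than $2/3$. By Lemma 4 and averaging over the coins of a randomized algorithm, this proves the theorem.

Call a cell *quiet* if it received at most $t_0$ questions and all the answers were negative. At most $K/8$ cells receive more than $t_0$ questions. By Hoeffding's inequality, at least $3K/8$ cells are inactive, except with probability at most $\exp(-K/32)$. Outside this exception, at least $K/4$ cells are quiet.

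Now condition on a complete list of questions and answers that has at least $K/4$ quiet cells. The inputs consistent with this list form a product over the cells, so the sets $S_c$ remain independent. For a quiet cell with $t$ distinct questions, the conditional odds of being active are
$$\pi=\prod_{a=0}^{t-1}\Big(1-\frac k{m-a}\Big)\ge\Big(1-\frac{4k}{3m}\Big)^t\ge\exp(-3kt/m)\ge K^{-1/2}.$$
Here we used $t\le m/4$ and $1-u\ge\exp(-2u)$ for $0\le u\le2/3$.

Since $\pi\le1$, either guess about this cell is right with probability at most $1/(1+\pi)$. The overall success probability is therefore at most
$$\exp(-K/32)+(1+K^{-1/2})^{-K/4}\le\exp(-K/32)+2^{-\sqrt K/4}<\tfrac12 .\qquad ∎$$

**Corollary 1.** *Let $n\ge3$ and let $\mathcal C$ be a symmetric ordering cone. If $1\le k\le m/2$ is an integer with $\varphi(k)\ge24\delta$, then*
$$N^{\rm ran}\gtrsim\Big(\frac{\varphi(k)}\delta\Big)^n\min\Big\{m,\ \frac mk\ln\frac{\varphi(k)}\delta\Big\}. \tag{3.7}$$
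*In particular, every such cone satisfies*
$$N^{\rm ran}\gtrsim\min\{m,\Lambda\}\,\delta^{-n}. \tag{3.8}$$

*Proof.* Put $u=\varphi(k)/\delta$ and $q=\lfloor u/6\rfloor\ge4$. Then $K=q^n-1$ satisfies $K\ge63$, $K\gtrsim u^n$ and $K\ge6(q+1)>u$. So Theorem 4 gives (3.7). For (3.8), take $k=\lfloor m/2\rfloor$, for which $\varphi(k)\ge1/3$ by Lemma 1. ∎

### 3.4 Complexity results

For a symmetric ordering cone, define the *effective number of objectives*
$$\mu=\max_{1\le k\le m}\frac mk\,\varphi(k)^n\ \in[1,m].$$

**Theorem 5.** *Let $n\ge3$, $m\ge2$ and $0<\delta\le1/120$.*

*(a) For the cone $\mathcal C_\epsilon$ with $\epsilon=0$ or $\delta^2\le\epsilon<1$, and with $\alpha$ as in (2.3),*
$$N^{\rm ran}\asymp\big(m\alpha^n+\min\{m,\Lambda\}\big)\,\delta^{-n}.$$

*(b) For the cone $\mathcal P_\epsilon$ with $0<\epsilon<1$,*
$$N^{\rm ran}\asymp\min\{m,\ \Lambda/\epsilon\}\,\delta^{-n}.$$
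*The upper bound holds for every symmetric ordering cone that contains $\mathcal P_\epsilon$.*

*(c) Every symmetric ordering cone satisfies $N^{\rm ran}\lesssim\mu\,\delta^{-n}\Lambda^{n+2}$. If $m\le(24\delta)^{-n}$, then also $N^{\rm ran}\gtrsim\mu\,\delta^{-n}$.*

*Proof.* By the choice of $J$, condition (3.4) holds as soon as
$$\sum_{j=1}^J2^{-j}\varphi(\kappa_j)\le4\cdot2^{-J}. \tag{3.9}$$
We use the bound $N^{\rm ran}\lesssim m\delta^{-n}$ from Theorem 3, and the two sums
$$\sum_{j\le J}2^{-j}4^{j-J}\le2\cdot2^{-J},\qquad\sum_{j\le J}2^{nj}4^{J-j}\le2\cdot2^{nJ}.$$

(a) Put $\kappa_j=1/2$ if $2^j<\alpha2^J$, and $\kappa_j=m4^{j-J}$ otherwise. We have $\varphi(1/2)=0$, and $\varphi(\kappa)\le\alpha+\kappa/m$ by (2.3). The sum of $\alpha2^{-j}$ over the indices with $2^j\ge\alpha2^J$ is at most $2\cdot2^{-J}$. So (3.9) holds, and (3.5) gives
$$N^{\rm ran}\lesssim m\alpha^n2^{nJ}+J2^{nJ}.$$
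Together with $N^{\rm ran}\lesssim m\delta^{-n}$, this is the upper bound.

The second term of the lower bound is (3.8). If $\alpha\ge24\delta$, which includes the case $\epsilon=0$, the first term follows from (3.7) with $k=1$. If $\alpha<24\delta$, we use $m\alpha\le1/\epsilon$ and $\epsilon\ge\delta^2$ to get $m\alpha^n\le\alpha^2/\epsilon\le576$. The first term is then absorbed by the second.

(b) A larger cone has a smaller weight set. So by (2.4), every cone containing $\mathcal P_\epsilon$ satisfies $\varphi(\kappa)\le\kappa/(\epsilon m)$. The choice $\kappa_j=\epsilon m4^{j-J}$ satisfies (3.9), and (3.5) gives $N^{\rm ran}\lesssim J2^{nJ}/\epsilon$.

For the lower bound, take $k=\max\{1,\lfloor\epsilon m/2\rfloor\}$. Then $\epsilon m/4\le k\le m/2$, so $\varphi(k)\ge1/5\ge24\delta$ by (2.4). Either $k=1$ or $m/k\ge2/\epsilon$. In both cases (3.7) gives the claim.

(c) We have $\varphi(\kappa)\le(\mu\kappa/m)^{1/n}$ for all $\kappa>0$. Put $\kappa_j=(m/\mu)(2^{j-J}/J)^n$. Each term in (3.9) is then at most $2^{-J}/J$, and (3.5) gives $N^{\rm ran}\lesssim\mu J^{n+2}2^{nJ}$.

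For the lower bound, let $k$ attain the maximum that defines $\mu$. If $k>m/2$, then $\mu\le2$ and (3.8) suffices. Otherwise, $\mu\ge1$ gives $\varphi(k)\ge m^{-1/n}\ge24\delta$, and (3.7) applies. ∎

## 4 Examples

**Example 1 (the cones of Wu and Yang).** For $\epsilon=0$ we have $\alpha=1$. So for $n\ge3$, enclosing the Pareto optimal set costs order $m\delta^{-n}$ with or without randomization.

For $\epsilon=0.75$, the value in the experiments of [1], we have $m\alpha^n\le(1-\epsilon)/\epsilon=1/3$. Hence, for $n\ge3$,
$$N^{\rm safe}\asymp m\,\delta^{-n},\qquad N^{\rm ran}\asymp\min\{m,\Lambda\}\,\delta^{-n}.$$

The same two orders hold for the ice cream cones of [3] that have axis $e$ and contain $\mathbb R^m_+$. Their weight set is a ball in $\Delta$ centered at $e/m$. It contains $2e/m-w$ together with $w$, so $w_i\le2/m$ and $\varphi(\kappa)\le2\kappa/m$. The upper bound on $N^{\rm ran}$ follows as in Theorem 5(b) with $\epsilon=1/2$, and the lower bound is (3.8).

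**Example 2 (symmetry cannot be dropped).** *For every $n\ge1$ and every sufficiently large even $m$, there is an ordering cone containing $\mathcal P_{1/3}$ with $N^{\rm ran}\gtrsim m\delta^{-n}$.*

We use codes of large dual distance, as in lower bounds for property testing [14]. Let $m=2s$. By the Gilbert–Varshamov bound [15], for large $s$ there is a binary linear code of length $s$, codimension at most $s/8$ and distance greater than $s/100$. Let $V\subseteq\{\pm1\}^s$ be its dual, written with signs.

The Hamming balls of radius $s/4$ around $V$ contain at most $2^{s/8}2^{0.82s}<2^s$ points. Hence some coset $V'$ of $V$ satisfies $\langle u,v\rangle\le s/2$ for all $u\in V'$ and $v\in V$. Under the uniform distribution on either $V$ or $V'$, any $\lfloor s/100\rfloor$ coordinates are independent uniform signs.

Write $\tilde u=(u,-u)\in\mathbb R^m$. Let $W$ be the convex hull of the vectors
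$$w^v=(e+\tilde v/2)/m,\qquad v\in V,$$
and of all $w\in\Delta$ with $\|w-e/m\|_\infty\le1/(4m)$. This set spans $\mathbb R^m$, and all its entries lie in $[1/(2m),3/(2m)]$. So it defines an ordering cone that contains $\mathcal P_{1/3}$. Moreover, $\langle w^v,\tilde u\rangle=\langle v,u\rangle/m$, and $\rho(\tilde u)\le1/4$ for $u\in V'$.

Take cells as in Section 3.3 with $h=16\delta$. Make each cell $c\ge1$ active independently with probability $1/2$. Draw $u_c$ uniformly from $V$ if the cell is active, and from $V'$ otherwise. Put
$$F(x)=-(6\delta-\|x-z_0\|_\infty)_+\,e-\sum_{c=1}^K(h-\|x-z_c\|_\infty)_+\,\tilde u_c .$$

If $c$ is active, then $F(z_c)$ is the unique minimizer of $\langle w^{u_c},\cdot\rangle$ on $F(\Omega)$, with value $-8\delta$. So $z_c\in X^*$. If $c$ is inactive, then $\rho(F(z_0)-F(z_c))\le-6\delta+h/4=-2\delta$, so $z_c\notin X^\delta$. An enclosure therefore identifies all active cells.

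With fewer than $Ks/100$ evaluations, some cell receives fewer than $s/100$ of them. Given all the answers, that cell is still active with probability $1/2$. So the success probability is at most $1/2$, and $N^{\rm ran}\ge Km/200$.

**Example 3 (few variables).** Theorem 5(a) fails for $n=1$. Fix $\epsilon\in(0,1)$ and let $f_i(x)=a_ix$, where the $a_i$ are independent signs with common mean either $5\delta$ or $-5\delta$. For large $m$ we have $\alpha\le\delta$, and the average of the $a_i$ is within $\delta$ of its mean with probability at least $0.99$.

On this event, all $w\in W$ satisfy $\langle w,a\rangle>2\delta$ in the first case and $\langle w,a\rangle<-2\delta$ in the second. So $0\in X^*$ in the first case and $0\notin X^\delta$ in the second. An enclosure thus distinguishes the two coins, which takes order $\delta^{-2}$ samples. This exceeds $\Lambda\delta^{-1}$.

For $n=2$, take $\eta_l=2^{l-j}/(4j)$ in Algorithm 1. The two properties $\eta_l\le1$ and $\sum_l\eta_lb_l\le2^{-j-1}$ used in Lemma 3 still hold. The same proofs then give Theorem 1 with $j^4/\kappa_j$ in place of $j/\kappa_j$.

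## 5 Conclusion

Among algorithms that never lose a solution, the branch and bound method of [1] already has the optimal worst-case order $m\delta^{-n}$, and no symmetric ordering cone lowers it. Once a probability of failure is allowed, bounded trade-offs reduce the cost. For $n\ge3$, the factor $m$ can be replaced by at most $\epsilon^{-1}\ln(1/\delta)$ for every symmetric ordering cone containing $\mathcal P_\epsilon$. Theorem 5 gives the exact orders for $\mathcal P_\epsilon$, and for $\mathcal C_\epsilon$ when $\epsilon=0$ or $\epsilon\ge\delta^2$.

These results count evaluations in the worst case, for box constraints and a common Lipschitz constant. The saving appears only when $m$ is large compared with $\ln(1/\delta)$, and we have not optimized constants or arithmetic work. The exact logarithmic factors for $n=2$ and in Theorem 5(c) remain open. So does the question of combining sampled objectives with adaptive pruning on easy instances.

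## References

1. Wu, W., Yang, X.: Obtaining properly Pareto optimal solutions of multiobjective optimization problems via the branch and bound method. arXiv:2402.18015 (2024)
2. Wierzbicki, A.P.: The use of reference objectives in multiobjective optimization. In: Multiple Criteria Decision Making Theory and Application, pp. 468–486. Springer (1980)
3. Wu, W., Yang, X.: A branch and bound algorithm for multiobjective optimization problems using general ordering cones. arXiv:2405.10500 (2024)
4. Žilinskas, A.: On the worst-case optimal multi-objective global optimization. Optim. Lett. 7, 1921–1928 (2013)
5. Novak, E.: Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics 1349. Springer (1988)
6. Ararat, Ç., Tekin, C.: Vector optimization with stochastic bandit feedback. arXiv:2110.12311 (2021)
7. Buckingham, J.M., Rojas Gonzalez, S., Branke, J.: Knowledge gradient for multi-objective Bayesian optimization with decoupled evaluations. arXiv:2302.01310 (2023)
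8. Heinrich, S., Sindambiwe, E.: Monte Carlo complexity of parametric integration. J. Complexity 15, 317–341 (1999)
9. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk 2, 21–41 (2000)
10. Krumscheid, S., Nobile, F.: Multilevel Monte Carlo approximation of functions. SIAM/ASA J. Uncertain. Quantif. 6, 1256–1293 (2018)
11. Kusuoka, S.: On law invariant coherent risk measures. Adv. Math. Econ. 3, 83–95 (2001)
12. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
13. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23, 1001–1018 (1994)
14. Ben-Sasson, E., Harsha, P., Raskhodnikova, S.: Some 3CNF properties are hard to test. SIAM J. Comput. 35, 1–21 (2005)
15. MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)
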